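\documentclass[11pt]{article}
\usepackage[top=1in,bottom=1in,left=1.5in,right=1.5in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\rS}{\mathrm{S}}
\newcommand{\trans}{^\top}
\newtheorem{theo}{Theorem}
\numberwithin{equation}{section}

\begin{document}
\title{On semi-maximal points in best rank one\\ approximation of tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short proof of a theorem of Friedland, Mehrmann, Pajarola and Suter: the accumulation points of their modified alternating least squares and modified alternating singular value decomposition methods are semi-maximal. Around any point that is not semi-maximal we write down an open set which no run of the method can visit twice. One chain of inequalities covers both methods and any number of modes, with no subsequences and no passage to a limit. We also give a short proof, along classical lines, of the inertia theorem in the appendix of their paper.
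\end{abstract}

\section{Introduction}\label{intro}
In this paper we study two iterations for the rank one approximation of a real tensor $\cT=[t_{i_1,\ldots,i_d}]\in\R^{m_1\times\ldots\times m_d}$, $d\ge3$.

We begin with the notation. Let $[d]=\{1,\ldots,d\}$, and let $\rS(\m)$ be the product of the Euclidean unit spheres in $\R^{m_1},\ldots,\R^{m_d}$. A best rank one approximation of $\cT$ is obtained from a maximizer of
\[
f(X):=\sum_{i_1,\ldots,i_d}t_{i_1,\ldots,i_d}\,x_{i_1,1}\cdots x_{i_d,d},
\qquad X=(\x_1,\ldots,\x_d)\in\rS(\m),
\]
where $x_{i,j}$ is the $i$-th entry of $\x_j$. The maximal value is the spectral norm $\sigma_1(\cT)$.

For $X,Y\in\rS(\m)$ and $P\subseteq[d]$, let $X[P,Y]$ be the point obtained from $X$ by putting $\y_j$ in place of $\x_j$ for every $j\in P$. The point $X$ is a \emph{$p$-semi-maximum} if no change of $p$ of its vectors increases $f$, i.e., if
\[
f(X[P,Y])\le f(X)\quad\text{whenever } |P|=p,\ Y\in\rS(\m).
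\]

Friedland, Mehrmann, Pajarola and Suter \cite{FMPS} introduced the \emph{modified alternating least squares} (MALS) and the \emph{modified alternating singular value decomposition} (MASVD) methods. Their main result \cite[Theorem 5]{FMPS} states, for $d=3$ and any starting point at which $f\ne0$, that each accumulation point of MALS is a $1$-semi-maximum and each accumulation point of MASVD is a $2$-semi-maximum. Their proof takes a convergent subsequence, identifies the limit of the values of $f$, and applies an $\varepsilon$-argument based on the continuity of the partial maxima of $f$.

The selection rule of MALS is that of the maximum block improvement method of Chen, He, Li and Zhang \cite{CHLZ}, who proved the corresponding result for general objective functions. The shortest proof known to us is theirs, in the form given by Razaviyayn, Hong and Luo \cite[Theorem 3]{RHL}. It extracts a convergent subsequence, compares a trial update at each term with the next term of the subsequence, and passes to the limit on both sides. Convergence of the whole sequence is a different question, for which see \cite{LUZ,Usc}.

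Our proof uses one level $c$ and two iterates. Near a point that is not semi-maximal, $f$ is below $c$, while a single step takes it above $c$. Since $f$ never decreases, the iteration cannot come back. This removes the subsequence and the limit, and it gives a stronger conclusion, which concerns all runs at once and applies to finite runs as well.

The proofs in \cite{CHLZ,RHL} are already short, so the saving over them is modest, and the inequality \eqref{greedy} that expresses the selection rule is common to all the proofs. Arguing in a neighborhood of a nonoptimal point goes back to Polak \cite{Pol}, where a fixed gain at each visit contradicts the convergence of the values. The use of a separating level instead is borrowed from dynamical systems, where it shows that points at which a Lyapunov function changes strictly are wandering.

The paper is organized as follows. Section~\ref{sec:basic} describes the two methods, section~\ref{sec:main} contains the proof, and section~\ref{sec:conc} the conclusions. The other theorem of \cite{FMPS} is treated in an Appendix, which is independent of the rest.

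\section{Basic facts on the modified ALS and ASVD methods}\label{sec:basic}
In this section we recall the definitions from \cite[Section 4]{FMPS}. Put $p=1$ for MALS and $p=2$ for MASVD, and let $X_0\in\rS(\m)$ satisfy $f(X_0)\ne0$.

At the point $X_k$ one forms a candidate for each $P\subseteq[d]$ with $|P|=p$, by maximizing $f$ over the vectors indexed by $P$.
\begin{itemize}
\item For $P=\{i\}$, $f$ is a linear form $\g\trans\x_i$. By the Cauchy--Schwarz inequality it is maximized by $\x_i=\g/\|\g\|$. The new value is $\|\g\|\ge|f(X_k)|$, so by induction $\g$ never vanishes.
\item For $P=\{i,j\}$, $f$ is a bilinear form $\x_i\trans A\x_j$. It is maximized by any pair of left and right singular vectors for the largest singular value of $A$.
\end{itemize}
The next iterate $X_{k+1}$ is a candidate with the largest value of $f$, ties being broken arbitrarily. Thus, by definition,
\begin{equation}\label{greedy}
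f(X_k[P,Y])\le f(X_{k+1})\quad\text{whenever } k\ge0,\ |P|=p,\ Y\in\rS(\m).
\end{equation}
The choice $Y=X_k$ shows that $f(X_k)$ is nondecreasing.

\section{Accumulation points of MALS and MASVD}\label{sec:main}
The last sentence of the following theorem is, for $d=3$, Theorem 5 of \cite{FMPS}.

\begin{theo}\label{main}
Let $p\in[d]$, and suppose that $X_*\in\rS(\m)$ is not a $p$-semi-maximum. Then $X_*$ has an open neighborhood $U$ such that every sequence satisfying \eqref{greedy} has $X_k\in U$ for at most one index $k$. In particular, every accumulation point of MALS is a $1$-semi-maximum, and every accumulation point of MASVD is a $2$-semi-maximum.
\end{theo}

\begin{proof}
By assumption there are $P$ with $|P|=p$, a point $Y$ and a number $c$ such that $X_*$ belongs to
\[
U:=\{X\in\rS(\m):\ f(X)<c<f(X[P,Y])\}.
\]
This set is open, because $f$ is continuous. If $X_k,X_l\in U$ with $k<l$, then
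\[
c<f(X_k[P,Y])\le f(X_{k+1})\le f(X_l)<c,
\]
which is impossible. Hence $U$ is visited at most once, and $X_*$ is not an accumulation point.
\end{proof}

The set $U$ depends neither on the starting point nor on the breaking of ties. Consequently, for each open set $W$ containing all $p$-semi-maxima there is a number $N$ such that every run has at most $N$ iterates outside $W$. Indeed, the compact set $\rS(\m)\setminus W$ is covered by finitely many of the sets $U$.

The size of $U$ can also be read off. Let $\delta=f(X_*[P,Y])-f(X_*)$, take $c=f(X_*)+\delta/2$, and use the distance $\sum_i\|\x_i-\x_i'\|$ on $\rS(\m)$. Changing one vector at a time shows that $f(X)$ and $f(X[P,Y])$ are Lipschitz in $X$ with constant $\sigma_1(\cT)$. So no run visits the open ball of radius $\delta/(2\sigma_1(\cT))$ around $X_*$ twice.

We finally comment on a second possible reading of MALS. The example that describes this method in \cite{FMPS} makes two best updates and then updates the remaining mode. If this is meant as a rule, then MALS proceeds in sweeps of three updates. The first update of a sweep is the best one, and the others do not decrease $f$. Hence \eqref{greedy}, and with it Theorem~\ref{main}, holds for the points $X_k$ at which the sweeps begin.

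Recording the points inside the sweeps adds no accumulation points. To see this, let one update take $X$ to $X'$ by replacing $\x_i$ with $\x_i'=\g/\|\g\|$. Then $f(X')=\|\g\|$ and $f(X)=\|\g\|\,\x_i\trans\x_i'$, which gives the well-known identity (compare \cite[Proposition 8]{Usc})
\[
\|\x_i'-\x_i\|^2=2\left(1-\frac{f(X)}{f(X')}\right).
\]
After the first update the values of $f$ are positive, nondecreasing and bounded, so the right side tends to zero. The distance from $X_k$ to the other points of its sweep therefore tends to zero as well.

\section{Conclusions}\label{sec:conc}
We have derived the semi-maximality theorem for MALS and MASVD from the fact that a nondecreasing sequence crosses a given level at most once. Only \eqref{greedy} and the continuity of $f$ enter the proof. Theorem~\ref{main} therefore holds, with the same proof, for any continuous real function on a finite product of topological spaces.

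\section*{Appendix: Remarks on the local inertia theorem}
Let $H=[H_{i,j}]\in\R^{L\times L}$ be a symmetric block matrix whose diagonal blocks $H_{j,j}\in\R^{m_j\times m_j}$, $j\in[d]$, are positive definite. The form $-\xi\trans H\xi$ is the quadratic model of a semi-maximum used in \cite{FMPS}. Let $D$ be the block diagonal part of $H$, and let $L_H$ be its block lower triangular part, including $D$. Cyclic maximization of the model is the block Gau{\ss}--Seidel iteration, with matrix
\[
K:=-L_H^{-1}(H-L_H)=I-L_H^{-1}H.
\]

The next result is \cite[Theorem 6]{FMPS}, where it is proved using a quotient space and a limit of subspaces. Neither is needed. The ideas below are classical: the identity \eqref{energy} is the one behind the Ostrowski--Reich theorem \cite[Chapter 3]{Var}, and the dimension count is the one used for inertia theorems of Stein type \cite{Stein,Cain}. We include all the steps.

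\begin{theo}\label{inertia}
Let $H$ have $\pi$ positive, $\nu$ negative and $\zeta$ zero eigenvalues. Let $K$ have $\alpha$ eigenvalues inside, $\beta$ outside and $\gamma$ on the unit circle, counted with algebraic multiplicity. Then
\[
\pi\ge\max_{j\in[d]}m_j,\qquad (\alpha,\beta,\gamma)=(\pi,\nu,\zeta).
\]
The only possible eigenvalue of $K$ on the unit circle is $1$, and $\ker(I-K)=\ker H$ has dimension $\gamma$.
\end{theo}

\begin{proof}
Put $q(\xi)=\xi^*H\xi$ for $\xi\in\C^L$. A subspace on which $q$ is positive definite has dimension at most $\pi$, since it meets the span of the eigenvectors of $H$ with nonpositive eigenvalues only in $0$. Likewise, a subspace on which $q$ is negative definite has dimension at most $\nu$. The coordinate subspace of the $j$-th block gives $m_j\le\pi$.

Let $\eta=\xi-K\xi$. Then $H\xi=L_H\eta$, so $\ker(I-K)=\ker H$, and
\begin{equation}\label{energy}\tag{A.1}
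\begin{split}
q(\xi)-q(K\xi)&=\eta^*H\xi+\xi^*H\eta-\eta^*H\eta\\
&=\eta^*(L_H+L_H\trans-H)\eta=\eta^*D\eta.
\end{split}
\end{equation}
Thus $q(K\xi)\le q(\xi)$, with equality only if $K\xi=\xi$.

Equality holds for an eigenvector of $K$ whose eigenvalue has modulus one, so that eigenvalue is $1$. Equality also holds if $(I-K)^2\xi=0$, because then $\eta\in\ker H$ and $q(\xi-\eta)=q(\xi)$. Hence $\ker(I-K)^2=\ker(I-K)$, and $\gamma=\dim\ker(I-K)=\zeta$.

Let $\V_<$ and $\V_>$ be the sums of the generalized eigenspaces of $K$ for the eigenvalues inside and outside the unit circle. Neither contains a nonzero fixed vector of $K$. With $B:=(K|_{\V_>})^{-1}$ we obtain, for $\xi\ne0$,
\begin{align*}
q(\xi)>q(K\xi)&\ge\lim_{k\to\infty}q(K^k\xi)=0\quad\text{if }\xi\in\V_<,\\
q(\xi)<q(B\xi)&\le\lim_{k\to\infty}q(B^k\xi)=0\quad\text{if }\xi\in\V_>.
\end{align*}
Therefore $\alpha\le\pi$ and $\beta\le\nu$. Both are equalities, since $\alpha+\beta=L-\gamma=L-\zeta=\pi+\nu$.
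\end{proof}

\end{document}
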